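# A short proof of the asymptotic expansion for regularized local least-squares regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Franke, Tadjuidje Kamgaing, Didas and Weickert [3] showed that, away from the boundary and for a small regularization parameter, the regularized local least-squares estimate is asymptotically a Priestley-Chao estimate with a deterministic shift. We give a short, self-contained proof of their theorem, including its expansions of bias, variance and mean-square error. As in [3], the design is equidistant, the errors are i.i.d. with finite variance, the kernels are smooth symmetric densities with compact support, and the regression function has a Hölder continuous second derivative. The bandwidths $h,g\to0$ and the regularization parameter $\lambda$ need only satisfy $Nh^3g^2\to\infty$ and $\lambda^t=o(g^2)$ for some fixed $t$, which is weaker than the original rate conditions. A scalar recursion replaces the analysis of iterated smoothers.

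## 1 Introduction

Suppose that a function $\mu$ on $[0,1]$ is observed with noise at the points $x_j=j/N$,

$$f_j=\mu(x_j)+\varepsilon_j,\quad j=1,\dots,N, \tag{1}$$

the errors being i.i.d. with $\mathrm E\,\varepsilon_j=0$ and $\operatorname{var}\varepsilon_j=\sigma^2<\infty$. Take two nonnegative symmetric kernels $K,L$, bandwidths $h,g>0$ and a parameter $\lambda\ge0$, and write $K_h(x)=K(x/h)/h$, $L_g(x)=L(x/g)/g$. The *regularized local least-squares estimate* of $\boldsymbol\mu=(\mu(x_1),\dots,\mu(x_N))^T$ is the minimizer $\mathbf u$ of

$$Q(\mathbf u)=\sum_{i,j=1}^N(u_i-f_j)^2K_h(x_i-x_j)+\frac\lambda2\sum_{i,j=1}^N(u_i-u_j)^2L_g(x_i-x_j). \tag{2}$$

This is the quadratic member of a family of denoising functionals due to Mrázek et al. [8]. We compare $\mathbf u$ with the Priestley-Chao estimates [9]

$$\hat\mu(x,h)=\frac1N\sum_{j=1}^NK_h(x-x_j)f_j,\qquad \hat\mu_L(x,g)=\frac1N\sum_{j=1}^NL_g(x-x_j)f_j .$$

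The main result of Franke et al. [3, Theorem 2.1] states that, under smoothness and rate conditions and away from the boundary,

$$u_i=\hat\mu(x_i,h)+\lambda\operatorname{bias}\hat\mu_L(x_i,g)+o_p(\lambda g^2)+O_p\Big(\frac1{N^2h^2}\Big),$$

and it gives the corresponding bias, variance and mean-square error. Their proof expands the solution of the normal equations in a Neumann series, controlled in the Euclidean operator norm. The terms are iterated smoothers. Their weights are bounded by one induction, based on Franke and Härdle [2]. Their means are found by a second induction, which needs two derivatives of the Priestley-Chao bias. The series is then resummed. This line of work was continued in the theses of Kabajah [6] and Kourabi [7]. We know of no earlier simplification of the proof, although we have not consulted the full text of these theses.

We keep the penalty in the form of a difference operator $\Delta$, and we measure a random vector by the largest root mean square of its coordinates. In this norm $\Delta$ is bounded. It is then enough to apply $\Delta$ once, to the Priestley-Chao estimate, and everything else is absorbed by a scalar recursion. No iterated smoothers, eigenvalue bounds or derivatives of the bias occur. Moreover, the remainder is bounded in mean square, so the statements on moments follow directly.

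The normal equations are those of [3], as is the observation that each iteration gains a small factor at the cost of a boundary strip of width $g$. Bounding a solution by looking at its largest coordinate is the classical argument for diagonally dominant systems (compare Varah [11]). Maximum principles have been used for functionals of type (2) by Didas et al. [1] and, together with pointwise consistency, for graph Laplacian regression by García Trillos and Murray [4]. No result of these papers is assumed below.

## 2 Asymptotic expansion

We begin with the normal equations. Let $k_m=\frac1NK_h(\frac mN)$ and $\ell_m=\frac1NL_g(\frac mN)$ for $m\in\mathbb Z$. For $i=1,\dots,N$ and $\mathbf v\in\mathbb R^N$, put

$$p_i=\sum_{j=1}^Nk_{j-i},\qquad \hat\mu_i=\hat\mu(x_i,h)=\sum_{j=1}^Nk_{j-i}f_j,\qquad (\Delta\mathbf v)_i=\sum_{j=1}^N\ell_{j-i}(v_j-v_i),$$

and let $\hat{\boldsymbol\mu}=(\hat\mu_1,\dots,\hat\mu_N)^T$.

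**Proposition 1** *If all $p_i$ are positive, then (2) has a unique minimizer. It is linear in the data and satisfies*

$$p_iu_i=\hat\mu_i+\lambda(\Delta\mathbf u)_i,\quad i=1,\dots,N. \tag{3}$$

**Proof:** The quadratic part of $Q$ is at least $N\sum_ip_iu_i^2$, hence positive definite. By symmetry of the kernels, $\partial Q/\partial u_i=2N\{p_iu_i-\hat\mu_i-\lambda(\Delta\mathbf u)_i\}$. ∎

From now on we make the following assumptions.

**(A1)** $K$ and $L$ are symmetric probability densities which vanish outside $[-1,1]$ and have a Lipschitz continuous derivative on $\mathbb R$.

**(A2)** $\mu\in C^2[0,1]$, and $\mu''$ is Hölder continuous with exponent $\beta\in(0,1]$.

We write $V_K=\int z^2K(z)dz$, $V_L=\int z^2L(z)dz$, $Q_K=\int K^2(z)dz$ and $\delta=(Nh)^{-2}$. The next two statements are standard: the midpoint rule, and the moments of a kernel estimate (compare Härdle [5]). We prove them in the form needed here.

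**Lemma 1** *Let $F$ vanish outside $[-1,1]$ and have a Lipschitz continuous derivative on $\mathbb R$. Then, for real $n\ge1$,*

$$\frac1n\sum_{m\in\mathbb Z}F\Big(\frac mn\Big)=\int F(z)dz+O(n^{-2}).$$

**Proof:** On the interval of length $1/n$ centered at $m/n$, we have $F(z)=F(\frac mn)+F'(\frac mn)(z-\frac mn)+O(n^{-2})$. The linear term integrates to 0, so this interval contributes an error $O(n^{-3})$. Only $O(n)$ such intervals meet $[-1,1]$. ∎

**Proposition 2** *Assume (A1), (A2), $h\to0$ and $Nh\to\infty$.*

*i) Uniformly in $x_i\in[h,1-h]$, we have $p_i=\sum_mk_m=1+O(\delta)$ and*

$$\operatorname{bias}\hat\mu_i=\frac{h^2}2V_K\mu''(x_i)+O(h^{2+\beta})+O(\delta),\qquad \operatorname{var}\hat\mu_i=\frac{\sigma^2}{Nh}\{Q_K+O(\delta)\}.$$

*ii) For large $N$, we have $\frac13\le p_i\le\frac32$ for all $i$.*

*iii) Uniformly in all $i,j$, we have $\operatorname{var}(\hat\mu_j-\hat\mu_i)=O\big(|x_j-x_i|^2/(Nh^3)\big)$.*

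**Proof:** i) Lemma 1, with $n=Nh$ and $F=K$, $z^2K$, $K^2$, gives

$$\sum_mk_m=1+O(\delta),\qquad \sum_mk_m\Big(\frac mN\Big)^2=h^2\{V_K+O(\delta)\},\qquad \sum_mk_m^2=\frac{Q_K+O(\delta)}{Nh}.$$

Since $k_m=0$ for $|m|\ge Nh$, no weight is lost at the boundary when $x_i\in[h,1-h]$. Thus $p_i=\sum_mk_m$ and $\hat\mu_i=\sum_mk_mf_{i+m}$, with variance $\sigma^2\sum_mk_m^2$. For the bias, insert

$$\mu(x_{i+m})=\mu(x_i)+\frac mN\mu'(x_i)+\frac12\Big(\frac mN\Big)^2\mu''(x_i)+O(h^{2+\beta}),\quad |m|<Nh,$$

and use $\sum_mmk_m=0$.

ii) If $h\le\frac12$, the sum $p_i$ contains all nonzero $k_m$ with $m\ge0$ or all those with $m\le0$. Hence $\frac12\sum_mk_m\le p_i\le\sum_mk_m$.

iii) The coefficient of $f_r$ in $\hat\mu_j-\hat\mu_i$ is $k_{r-j}-k_{r-i}$. It is $O(|x_j-x_i|/(Nh^2))$ because $K$ is Lipschitz continuous, and it is nonzero for only $O(Nh)$ indices $r$. ∎

For a random variable $Y$, let $\|Y\|=(\mathrm E\,Y^2)^{1/2}$. We write $Y=O_2(c)$ if $\|Y\|=O(c)$, and $Y=o_2(c)$ if $\|Y\|=o(c)$. We use the nested intervals

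$$I_n=[h+ng,\;1-h-ng],\quad n=0,1,\dots,$$

and the rate condition

$$h,g\to0,\qquad Nh^3g^2\to\infty. \tag{4}$$

It implies $Nh^3\to\infty$ and $Ng^2\to\infty$. In particular, Proposition 2 also applies with $L,g$ in place of $K,h$, and the error corresponding to $\delta$ is $(Ng)^{-2}=o(g^2)$.

The following proposition identifies the shift caused by the regularization.

**Proposition 3** *Assume (A1), (A2) and (4). Then, uniformly in $x_i\in I_1$,*

$$(\Delta\hat{\boldsymbol\mu})_i=\operatorname{bias}\hat\mu_L(x_i,g)+o_2(g^2)=O_2(g^2).$$

**Proof:** By Proposition 2 i) for $L,g$, we have, uniformly in $x_j\in[g,1-g]$,

$$\operatorname{bias}\hat\mu_L(x_j,g)=\frac{g^2}2V_L\mu''(x_j)+o(g^2). \tag{5}$$

The same expansion holds for $(\Delta\boldsymbol\mu)_j$, which differs from this bias by $(1-\sum_r\ell_r)\mu(x_j)=o(g^2)$. For $x_i\in I_1$, neither of the following sums is cut off by the boundary, and exchanging them gives

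$$\mathrm E(\Delta\hat{\boldsymbol\mu})_i=\sum_r\ell_r\sum_mk_m\{\mu(x_{i+m+r})-\mu(x_{i+m})\}=\sum_mk_m(\Delta\boldsymbol\mu)_{i+m}=\frac{g^2}2V_L\mu''(x_i)+o(g^2).$$

The last step uses $\sum_mk_m\to1$ and the uniform continuity of $\mu''$.

Only points with $|x_j-x_i|\le g$ enter $(\Delta\hat{\boldsymbol\mu})_i=\sum_j\ell_{j-i}(\hat\mu_j-\hat\mu_i)$. By the triangle inequality and Proposition 2 iii), its standard deviation is therefore $O(g/\sqrt{Nh^3})$. This is $o(g^2)$ by (4). ∎

We can now prove the main result.

**Theorem 2.1** *Assume (A1), (A2) and (4), and let $\lambda^t=o(g^2)$ for a fixed integer $t\ge1$. Then, uniformly for all $i$ with $h+tg\le x_i\le1-(h+tg)$,*

*i)* $\displaystyle u_i=\hat\mu(x_i,h)+\lambda\operatorname{bias}\hat\mu_L(x_i,g)+o_2(\lambda g^2)+O_2\Big(\frac1{N^2h^2}\Big)$,

*ii)* $\displaystyle \operatorname{bias}u_i=\frac12\{h^2V_K+\lambda g^2V_L\}\mu''(x_i)+o(\lambda g^2)+O(h^{2+\beta})+O\Big(\frac1{N^2h^2}\Big)$,

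*iii)* $\displaystyle \operatorname{var}u_i=\frac{\sigma^2}{Nh}Q_K+o\Big(\frac{\lambda g^2}{\sqrt{Nh}}\Big)+o(\lambda^2g^4)+O\big((Nh)^{-5/2}\big)$,

*iv)* $\displaystyle \operatorname{mse}u_i=\frac14\{h^2V_K+\lambda g^2V_L\}^2\mu''(x_i)^2+\frac{\sigma^2}{Nh}Q_K+O(h^{4+\beta})+o(\lambda g^2)\max\Big\{\frac1{\sqrt{Nh}},\,h^2+\lambda g^2\Big\}$.

**Proof:** i) Let $N$ be large. By Proposition 2 ii) for $L,g$, we have $\sum_j\ell_{j-i}\le\frac32$. Hence, for every random vector $\mathbf v$ and every $i$,

$$\|(\Delta\mathbf v)_i\|\le3\max_{|x_j-x_i|\le g}\|v_j\|. \tag{6}$$

Apply this to (3) at an index where $\|u_i\|$ is largest. Since $p_i\ge\frac13$, we get

$$\Big(\frac13-3\lambda\Big)\max_i\|u_i\|\le\max_i\|\hat\mu_i\|. \tag{7}$$

The right-hand side is at most $\frac32(\sup|\mu|+\sigma)$, and $\lambda\to0$. Thus $u_i=O_2(1)$ uniformly on the whole grid.

Put $\mathbf e=\mathbf u-\hat{\boldsymbol\mu}$. On $I_0$ we have $p_i=1+O(\delta)$, so (3) becomes

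$$e_i=\lambda(\Delta\mathbf u)_i+(1-p_i)u_i=\lambda(\Delta\hat{\boldsymbol\mu})_i+\lambda(\Delta\mathbf e)_i+O_2(\delta). \tag{8}$$

Let $a_n=\max_{x_i\in I_n}\|e_i\|$. The first equality in (8) and the bound (6) show that $a_0=O(\lambda+\delta)$. For $n\ge1$, all points within distance $g$ of $I_n$ lie in $I_{n-1}$. So the second equality, (6) and Proposition 3 give

$$a_n\le3\lambda a_{n-1}+O(\lambda g^2+\delta).$$

After $t-1$ steps we obtain

$$a_{t-1}=O(\lambda^t+\lambda g^2+\delta)=o(g^2)+O(\delta).$$

For $x_i\in I_t$, it follows that $\|\lambda(\Delta\mathbf e)_i\|\le3\lambda a_{t-1}=o(\lambda g^2)+O(\delta)$. Inserting this and Proposition 3 into (8) proves i).

ii) Take expectations in i), and use Proposition 2 i) and (5).

iii) Let $R_i$ be the remainder in i), so that $\|R_i\|=o(\lambda g^2)+O(\delta)$. The shift is deterministic, and the Cauchy-Schwarz inequality gives

$$|\operatorname{var}u_i-\operatorname{var}\hat\mu_i|\le2\|R_i\|\sqrt{\operatorname{var}\hat\mu_i}+\|R_i\|^2.$$

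Now use the variance formula of Proposition 2 i).

iv) As $(Nh)^{-1}=o(h^2)$ and $\beta\le1$, we have $\delta=O(h^{2+\beta})$ and $(Nh)^{-5/2}=O(h^{4+\beta})$. Put $\rho=h^2+\lambda g^2$, and let $B_i=O(\rho)$ be the leading term in ii). Then

$$(\operatorname{bias}u_i)^2=B_i^2+\rho\,\{o(\lambda g^2)+O(h^{2+\beta})\}=B_i^2+\rho\,o(\lambda g^2)+O(h^{4+\beta}),$$

since $\lambda g^2h^{2+\beta}\le\rho\,\lambda g^2h^\beta$. Add iii) and note that $\lambda^2g^4\le\rho\,\lambda g^2$. ∎

**Remark 1** Theorem 2.1 contains Theorem 2.1 of [3], for the following reasons.

a) The kernels in [3] are symmetric Lipschitz densities supported on $[-1,1]$. They have a bounded second derivative in $(-1,1)$ and vanish at $\pm1$ together with their first derivative. This implies (A1).

b) In [3], $\lambda=O(g^s)$ for some $s>\frac12$, and $t=\max\{[5/(2s-1)]+1,4\}$. Hence $\lambda^t=O(g^{4s})=o(g^2)$. In fact, we may take $t=4$ for every such $s$.

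c) In [3], $h,g\to0$ and either $g=O(h)$, $Nh^3g^2\to\infty$, or $h=o(g)$, $Nh^4g\to\infty$. In the second case $Nh^3g^2=Nh^4g\cdot g/h\to\infty$, so (4) always holds.

d) By Chebyshev's inequality, $o_2$ and $O_2$ imply $o_p$ and $O_p$, with bounds that do not depend on $i$.

The further conditions of [3] are not needed. These are monotonicity of the kernels on $[0,1]$, Lipschitz continuity of their second derivatives, and $Nh^4,Ng^4\to\infty$.

**Remark 2** The Hölder condition is written in [3] with $\beta>0$, and we have read it with the usual convention $\beta\le1$. This excludes no function $\mu$, since $\beta>1$ forces $\mu''$ to be constant. Our proofs of i)-iii) hold for every $\beta>0$, whereas iv) is false without an upper bound on $\beta$. To see this, take $\mu=0$, $\sigma=1$, $\lambda=0$, $K(z)=\frac{15}{16}(1-z^2)^2$ on $[-1,1]$, $N=M^6$ and $h=g=1/M$ with integers $M\to\infty$. With $n=Nh$, the Euler-Maclaurin formula gives $\sum_mk_m=1-1/(16n^4)$ and $n\sum_mk_m^2=Q_K+O(n^{-6})$. As $u_i=\hat\mu_i/p_i$, we get on $I_0$

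$$\operatorname{mse}u_i-\frac{Q_K}n\sim\frac{Q_K}{8n^5}=\frac{Q_K}8h^{25}.$$

## 3 Applications

In [3, Theorems 3.1 and 3.2], the expansion is used to show asymptotic normality of the piecewise constant and the piecewise linear interpolant of $\mathbf u$, under the additional condition $\lambda^2h=O(1/(Ng^4))$. Inequality (7) lets us treat both at once and drop that condition.

Fix $x\in(0,1)$ and choose $i=i(N)$ with $x_{i-1}<x\le x_i$. Let

$$u(x)=(1-\theta)u_{i-1}+\theta u_i$$

with a nonrandom $\theta=\theta_N\in[0,1]$. The two interpolants correspond to $\theta=1$ and $\theta=N(x-x_{i-1})$.

**Theorem 3.1** *Let the conditions of Theorem 2.1 hold, and let $x\in(0,1)$ be fixed. Then*

*i)* $\displaystyle \operatorname{bias}u(x)=\frac12\{h^2V_K+\lambda g^2V_L\}\mu''(x)+o(\lambda g^2)+O\Big(h^{2+\beta}+\frac1{N^2h^2}+\frac1N\Big)$,

*ii)* $\displaystyle \sqrt{Nh}\,\big(u(x)-\mathrm E\,u(x)\big)\to_d\mathcal N(0,\sigma^2Q_K)$.

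**Proof:** i) For large $N$, both $x_{i-1}$ and $x_i$ lie in $I_t$. Replacing either point by $x$ changes $\mu$ by $O(1/N)$ and $\mu''$ by $O(N^{-\beta})=O(h^\beta)$. The claim follows from Theorem 2.1 ii).

ii) By linearity, $\mathbf u-\mathrm E\,\mathbf u$ is the estimate computed from the errors alone, so we may assume $\mu=0$. Then $\|\hat\mu_j\|^2\le\sigma^2\sum_mk_m^2=O(1/(Nh))$ for all $j$, and (7) gives $\max_j\|u_j\|=O((Nh)^{-1/2})$. By (6) and the first equality in (8),

$$u_j-\hat\mu_j=O_2\big((\lambda+\delta)(Nh)^{-1/2}\big)\quad\text{for }x_j\in I_0.$$

Also $\hat\mu_{i-1}-\hat\mu_i=O_2((Nh)^{-3/2})$ by Proposition 2 iii). Therefore

$$\sqrt{Nh}\,u(x)=\sum_mc_m\varepsilon_{i+m}+o_2(1),\qquad c_m=\sqrt{Nh}\,k_m.$$

Here $\sum_mc_m^2\to Q_K$ and $c=\max_mc_m\to0$. For every $\eta>0$, the Lindeberg sum is at most

$$\Big(\sum_mc_m^2\Big)\,\mathrm E\big[\varepsilon_1^2\,1\{|\varepsilon_1|>\eta/c\}\big]\to0.$$

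The Lindeberg-Feller theorem (Serfling [10], section 1.9.3) now gives ii). ∎
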